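\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\BO}[1]{O\left(#1\right)}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Rounding Lets Tensor Core Units Run Reduction Loops\\ at Nearly Their I/O Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TCU model of Chowdhury, Silvestri and Vella charges linear time, plus a latency, for multiplying two $\sqrt m\times\sqrt m$ matrices on a tensor core unit. It leaves open how limited precision affects algorithm design. We consider floating-point units that add in any fixed and known order, and round each sum by a deterministic IEEE rule to at least $\frac12\log m+2$ bits. We show that the rounding can be programmed.

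Our main theorem concerns any function of $b$ bits whose at most $b$ outputs are sums of Boolean formulas of depth $\delta$, with $W\geq b$ formulas in total. If $24^\delta W^{1+\eps}$ is at most a small constant times $\sqrt m$, then the function costs $O((24^\delta+\log^2m)\,b)$ time per input on a large batch, independently of $W$.

Two consequences follow for loop bodies with formulas of depth logarithmic in the word length, when $m$ is at least a suitable power of that length. Apart from latency, every affine loop nest with $n^k$ iterations that accumulates a sum, minimum or maximum from read-only arrays is sped up by $m^{(k-r)/(2k)-\eps}$, provided that its accesses have rank at most $r<k$ and $m\leq n^r$. Moreover, the known simulation of a tensor unit in external memory has a partial converse: given any I/O schedule with memory $m^{1/(2c)-\eps}$ for maximizing such a body over $c$-tuples of records, the unit solves the problem in time close to the number of loads.
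\end{abstract}

\section{Introduction}
A tensor core unit (TCU) is a circuit that multiplies dense matrices of a fixed size. These circuits were built for neural networks~\cite{Jouppi17} and are now a standard part of accelerators. Chowdhury, Silvestri and Vella~\cite{CSV19} asked whether they can become as widely useful as GPUs did. They introduced the $(m,\ell)$-TCU model, a RAM that multiplies an $n\times\sqrt m$ matrix by a $\sqrt m\times\sqrt m$ matrix in time $O(n\sqrt m+\ell)$, and they reduced several problems to exact products of this shape. They also showed that an internal memory of $O(m)$ words can imitate the unit, so that I/O lower bounds carry over. Their paper ends by asking which other problems benefit from a tensor unit, and how low precision changes the design of algorithms.

These two questions turn out to be linked. An internal memory helps any loop that reuses its data, whatever the loop computes. An exact multiplier offers only sums of products, and so it appears to be far more specialized. A floating-point multiplier, however, follows each addition with a rounding, and a rounding is a threshold operation. We show that this is enough to give the unit much of the generality of an internal memory.

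In Section~\ref{sec:model} we add rounding to the TCU model. The unit may add in any fixed order and use any IEEE rounding mode, provided that the algorithm knows both and that the accumulator has at least $\frac12\log m+2$ significant bits. Let $\kappa$ be the word length. A \emph{body} is a function of a constant number of words whose output bits have Boolean formulas of depth $O(\log\kappa)$. Any fixed expression made of arithmetic operations and comparisons is a body. We prove the following results for every fixed $\eps>0$. Items 2--4 assume $m\geq\kappa^a$ for a sufficiently large constant $a$.
\begin{enumerate}
\item \textbf{Kernels at their I/O cost} (Theorem~\ref{thm:main}). Consider a function of $b$ bits with at most $b$ outputs, each a sum of formulas of depth $\delta$, with $W\geq b$ formulas overall. If $24^\delta W^{1+\eps}$ is at most a small constant times $\sqrt m$, then $K$ evaluations take time $O((24^\delta+\log^2m)Kb+m+\ell)$. The amount of work $W$ does not appear in the bound, and the formulas need no algebraic structure or regular access pattern.
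\item \textbf{Loop nests} (Theorem~\ref{thm:loops}). Consider $k$ nested loops of length $n$ that accumulate a body by sum, minimum or maximum from read-only arrays. If all subscripts are affine maps of rank at most $r<k$ and $m\leq n^r$, then the nest runs in time $O(n^k/m^{(k-r)/(2k)-\eps}+\kappa\ell)$.
\item \textbf{A partial converse to the I/O simulation} (Theorem~\ref{thm:em}). Suppose that we must maximize a body over $c$-tuples of $n$ records. We are given a schedule of $Q$ loads that brings every relevant tuple into a memory of at most $m^{1/(2c)-\eps}$ records. Then the problem is solved in time $O(\kappa^{O(1)}Q+n+\kappa(m+\ell))$.
\item \textbf{Generalized matrix products} (Theorem~\ref{thm:product}). For $m\leq n^2$, replacing multiplication by any body in an $n\times n$ matrix product costs only a factor $\kappa^{O(1)}$ over the $O(n^3/\sqrt m+n^2\ell/m)$ bound of~\cite{CSV19}.
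\item \textbf{Edit distance} (Theorem~\ref{thm:edit}). For $m\leq n$ and a fixed alphabet, edit distance takes time $n^2/2^{\Omega(\sqrt{\log m})}$, apart from latency.
\end{enumerate}

The main theorem has two ingredients. First, one rounded inner product can evaluate many formulas and add their values, with the row holding the data and the column holding the program. This alone is not enough, because every output reads the row only once, and copying the input for each formula costs as much as evaluating the formula. Second, we therefore keep a single copy of each input and let every output mix formulas that belong to different inputs. The mixture follows the lines of a finite affine space, and a Reed--Muller code separates the inputs again with a constant number of outputs per result.

\subsection{Previous results}
\paragraph{Tensor core units.}
Besides the algorithms of~\cite{CSV19}, tensor units have been applied to scans and reductions~\cite{Dakkak19} and to similarity search~\cite{AhleS20}. These algorithms use the unit as a multiplier. Work on limited precision usually aims to remove its effects, for instance by splitting the operands so that products are exact~\cite{Ootomo23}. For other semirings, Zhang, Tsai and Tseng~\cite{Zhang22} proposed changing the hardware. We know of no earlier TCU algorithm for general loop bodies, and of no earlier converse to the I/O simulation of~\cite{CSV19}.

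\paragraph{Computing with rounding errors.}
Adding and then subtracting a large constant is a classical way to round a number to a chosen scale~\cite{Dekker71,Rump08}. Foerster~\cite{Foerster17} and Murphy~\cite{Murphy23} used floating-point effects to obtain nonlinear behavior from nominally linear operations. Li et al.~\cite{Li24} gave circuit upper bounds for rounded summation. Our use of one accumulator bit per formula level resembles the simulation of formulas by narrow monotone branching programs~\cite{BLMS99}. We do not claim the idea of computing with rounding. Our contribution is to do so at a cost that does not grow with the number of formulas.

\paragraph{Mass production and codes.}
Uhlig~\cite{Uhlig74} showed that many copies of a Boolean function can share their work. The lines through a point give disjoint ways to recover a symbol of a Reed--Muller code, a fact that underlies constructions of batch codes and PIR codes~\cite{IKOS04,FVY15}. Lemma~\ref{lem:lines} is the transpose of this property.

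\paragraph{Loop nests.}
The I/O cost of loop nests goes back to Hong and Kung~\cite{HongK81}, and affine nests are treated in general by Christ et al.~\cite{Christ13}. Recent algebraic algorithms beat the naive loops on a plain RAM for particular bodies. They compute $(\min,+)$ products of polynomially bounded integers in time $O(n^{2.9995})$~\cite{AVW26}, since improved further, and three-wise matrix products in time $O(n^{3.8403})$~\cite{BG26}. For those problems they are faster than our algorithms when $m$ is small compared with $n$. Our bounds hold for every body.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base two. Constants hidden in the asymptotic notation may depend on $\eps$, on the body and on the shape of the loop nest.

\subsection{Floating-point rounding}
A \emph{$t$-bit number} is a product $\mu2^e$, where $\mu$ and $e$ are integers and $|\mu|\leq2^t$. We write $\fl(x)$ for the rounding of $x$ to a $t$-bit number in a fixed IEEE mode: to nearest (with either tie rule), downward, toward zero or upward. We need two facts, in which $U$ is any power of two.

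\begin{itemize}
\item[(R1)] If $x$ is a multiple of $U$ and $|x|\leq2^tU$, then $\fl(x)=x$.
\item[(R2)] Let $G=3\cdot2^{t-2}U$, and let $H\geq0$ be a multiple of $U$ with $H+2U\leq2^{t-2}U$. For bits $f',f''$ and a gate $\circ\in\{\wedge,\vee\}$,
\[
\fl\Bigl(G+H+\tfrac{f'+f''}{2}\,U+\sigma_\circ U\Bigr)=G+H+(f'\circ f'')\,U,
\]
where the offset $\sigma_\circ$ is given by the following table.
\begin{center}
\begin{tabular}{l|ccc}
& to nearest & downward or toward zero & upward\\\hline
$\sigma_\wedge$ & $-1/4$ & $0$ & $-1/2$\\
$\sigma_\vee$ & $1/4$ & $1/2$ & $0$
\end{tabular}
\end{center}
\end{itemize}
Fact (R1) is the definition. For (R2), the argument of $\fl$ lies in $[2^{t-1}U,2^tU]$, where the $t$-bit numbers are exactly the multiples of $U$. It remains to round $j/2+\sigma_\circ$ to an integer for $j=0,1,2$. In every mode this gives $0,0,1$ for $\wedge$ and $0,1,1$ for $\vee$, and rounding to nearest meets no tie.

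\subsection{Formulas and bodies}
Formulas have $\wedge$ and $\vee$ gates of fan-in two, and their leaves are literals or constants. The \emph{signal vector} of $x\in\{0,1\}^b$ is
\[
z=(0,1,x_1,\neg x_1,\ldots,x_b,\neg x_b),
\]
of length $\lambda=2b+2$. By replacing leaves $z_j$ with $z_j\vee z_j$, any formula of depth at most $\delta$ becomes a complete binary tree of depth $\delta$ whose leaves are coordinates of $z$. We always assume this form.

A \emph{body} maps a constant number of $\kappa$-bit words to a word, and each of its output bits is given by a formula of depth $O(\log\kappa)$. Words are read as nonnegative integers. Addition, multiplication, comparison and division~\cite{BCH86} are bodies, and so is any fixed composition of bodies.

\section{The $(m,\ell)$-TCU model with rounding}\label{sec:model}
We keep the costs of~\cite{CSV19} and specify the arithmetic. Throughout, $s=\sqrt m$ is an integer.

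\paragraph{1: Cost.}
A RAM calls the unit on a left matrix $A$ of size $n\times s$, with $n\geq s$, and a right matrix $B$ of size $s\times s$. The call takes time $O(ns+\ell)$. All other work, including writing $A$ and $B$, is charged to the RAM.

\paragraph{2: Accumulation.}
The unit has a fixed binary \emph{summation tree}, whose leaves are the \emph{positions} $1,\ldots,s$. For output $(i,j)$, position $k$ holds the product $A_{i,k}B_{k,j}$. An inner node evaluates to $\fl(x+y)$, where $x$ and $y$ are the values of its children. The output is the value of the root. The tree and the rounding mode are arbitrary, but they are the same for all outputs and are known to the algorithm.

\paragraph{3: Precision.}
The accumulator has $t\geq\log s+2$ significant bits. This is about what an exact inner product of 0/1 vectors requires. The operands need only two significant bits: our left matrices have entries in $\{0,1\}$, and the entries of our right matrices, called \emph{weights}, are $0$, $\pm2^e$ or $\pm3\cdot2^e$. All nonzero operands and partial sums will have magnitude in $[2^{-t},2^t]$. We assume that these operands are available and that this range causes no overflow or underflow.

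\medskip
A word has $\kappa$ bits, enough for an address and for an accumulator value, so $\log m=O(\kappa)$. We call this machine an \emph{$(m,\ell)$-TCU with rounding}. All our algorithms are deterministic and return exact results.

\subsection{Discussion on the model}\label{sec:disc}
A systolic array corresponds to a tree that is a path, and pairwise summation to a balanced tree. According to the measurements of Wang et al.~\cite{Wang26}, the bfloat16 path of AWS Trainium3 adds products in chains of 32 and merges the chains in a balanced tree, rounding to nearest with $t=24$. This is an instance of the model. The bfloat16 paths of recent Google TPUs first combine groups of four or eight products in a special adder, and then add the groups in a fixed order with $t=24$. Using one position per group reduces them to our model with a constant loss. Integer units and stochastic rounding are not covered. Present units are also far too small for our asymptotic conditions, and we make no claim about practical speed.

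There is a reason why our algorithms rely on rounding. A RAM can simulate an exact unit by fast matrix multiplication, with slowdown $m^{\omega/2-1+o(1)}\kappa^{O(1)}$. The exponent is below $0.19$ by~\cite{LeGall14}, and at most $1/8$ by the recent bound $\omega\leq9/4$~\cite{OpenAI26}. Theorem~\ref{thm:loops} gains $m^{1/4-\eps}$ on double loops. The same theorem for an exact unit, with $m=n$, would therefore let a RAM test any body on all pairs of two lists of $O(\log n)$-bit words in time $O(n^{1.95})$. By splitting the variables in halves, it would decide satisfiability of polynomial-size formulas on $N$ variables in time $O(2^{0.98N})$. We know of no such algorithm.

\section{Algorithms}\label{sec:algos}

\subsection{Boolean formulas}
Suppose that the unit adds from left to right and rounds to nearest, and let $G=3\cdot2^{t-2}$. By (R2), the five products
\[
x/2,\quad y/2,\quad -1/4,\quad G,\quad -G
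\]
add up to $x\wedge y$. An integer already in the accumulator passes through unchanged. Hence gates can be nested by halving the scale at each level. We now carry this out in an arbitrary summation tree.

We identify a node with its subtree. A \emph{layout} of a set $X$ of positions assigns to each of them the coordinate of the signal vector $z$ that the row stores there. If a node $v$ contains $X$, the \emph{side trees} of $X$ in $v$ are the maximal subtrees of $v$ with no position in $X$.

\begin{lemma}\label{lem:one}
Every set $X$ of at least $24^\delta\lambda$ positions has a layout with the following property. For each formula $F$ of depth $\delta$ and each power of two $U$, there are weights on $X$ such that the following holds for every $z$ and every node $v$ that contains $X$. If all side trees of $X$ in $v$ evaluate to nonnegative multiples of $U$, and the sum $H$ of their values satisfies
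\begin{equation}\label{eq:room}
H+2U\leq2^{t-2-\delta}U,
\end{equation}
then $v$ evaluates to $H+U\cdot F(z)$.
\end{lemma}
\begin{proof}
We use induction on $\delta$. For $\delta=0$, the layout stores every coordinate of $z$ at least once. If $F=z_j$, one position storing $z_j$ gets weight $U$ and the others get weight $0$. All additions outside the side trees are exact by (R1).

Let $\delta\geq1$, $F=F'\circ F''$ and $N=24^{\delta-1}\lambda$. Set $X_0=X$. For $i=1,2,3$, let $v_i$ be the lowest common ancestor of $X_{i-1}$, and choose a child of $v_i$ that contains at least half of $X_{i-1}$. Let $X_i$ be the part of $X_{i-1}$ in this child, and let $a_i$ be a position of $X_{i-1}$ in the other child. Then $|X_3|\geq3N$. Let $w$ be the chosen child of $v_3$, and let $u$ be a lowest node in $w$ that contains at least $N$ positions of $X$. It contains fewer than $2N$ of them. Call their set $X'$, and let $X''=X_3\setminus X'$, so that $|X''|\geq N$.

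We lay out $X'$ and $X''$ recursively, and all other positions of $X$ store the constant $1$. This layout does not depend on $F$. The weights on $X'$ and $X''$ are those for $F'$ and $F''$ with scale $U/2$. With $G=3\cdot2^{t-2}U$, the positions $a_3,a_2,a_1$ get weights $\sigma_\circ U$, $G$, $-G$. The remaining positions of $X$ get weight $0$.

For a node $y$, let $H_y$ be the sum of the values of the side trees of $X$ inside $y$. The node $u$ has no position in $X''$, so it lies in a side tree $u^*$ of $X''$ in $w$. The side trees of $X'$ in $u^*$ are side trees of $X$. By induction, $u^*$ evaluates to $H_{u^*}+\frac U2F'(z)$. All other side trees of $X''$ in $w$ are side trees of $X$, so a second use of induction shows that $w$ evaluates to
\[
H_w+\tfrac U2\bigl(F'(z)+F''(z)\bigr).
\]
In both uses the side values are nonnegative multiples of $U/2$ with sum at most $H+U/2$. The required form of~\eqref{eq:room} holds because $H+3U/2\leq2^{t-2-(\delta-1)}(U/2)$.

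Now consider the inner nodes of $v$ that are outside $w$ and outside the side trees, from the bottom up.
\begin{itemize}
\item If a node contains neither $a_1$ nor $a_2$, its sum is a multiple of $U/4$ of magnitude at most $H+2U\leq2^t(U/4)$. It is exact by (R1).
\item If a node contains $a_1$ or $a_2$ but does not contain $v_2$, its sum is $\pm G$ plus side values. This is a multiple of $U$ of magnitude at most $G+H\leq2^tU$, so it is exact.
\item The node $v_2$ rounds $G+H_{v_2}+\frac U2(F'(z)+F''(z))+\sigma_\circ U$. By (R2) it evaluates to $G+H_{v_2}+U\cdot F(z)$.
\item Above $v_2$, all sums are multiples of $U$ of magnitude at most $G+H+U\leq2^tU$, so they are exact.
\end{itemize}
The term $G$ cancels at $v_1$, and the claim follows.
\end{proof}

We next divide the positions into \emph{slots}, each of which evaluates one formula.

\begin{lemma}\label{lem:slots}
Let $J=\lfloor s/(2\cdot24^\delta\lambda)\rfloor\geq1$. After $O(m)$ preprocessing time, one can encode in $O(s)$ time any $J$ signal vectors $z^{(1)},\ldots,z^{(J)}$ as a row, and any $J$ formulas $F_1,\ldots,F_J$ of depth $\delta$ as a column, so that the unit returns
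\[
\sum_{j=1}^JF_j\bigl(z^{(j)}\bigr)
\]
for this row and column. The row does not depend on the formulas, and the column does not depend on the signal vectors.
\end{lemma}
\begin{proof}
Let $N=24^\delta\lambda$. For $j=1,\ldots,J$, take a lowest node $u_j$ that contains at least $N$ unassigned positions, and assign all of these to slot $j$. A slot takes fewer than $2N$ positions, so all $J$ steps succeed. In slot $j$ we use Lemma~\ref{lem:one} with $z^{(j)}$, $F_j$ and $U=1$. Unassigned positions hold zeros.

Call a node \emph{closed} if every slot is inside it or disjoint from it. We claim that a closed node $v$ evaluates to the sum of $F_j(z^{(j)})$ over the slots inside it. We use induction on their number, and the claim is clear if there are none. Otherwise, let $j$ be the largest index of a slot in $v$, and let $i<j$ be another. All positions in $u_i$ were assigned by step $i$, so $u_i$ contains no position of slot $j$. Hence $u_i$, and with it slot $i$, lies within one side tree of slot $j$ in $v$. These side trees are therefore closed. By induction they evaluate to nonnegative integers with sum $H\leq J-1$. Since
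\[
H+2\leq2J\leq s/2^\delta\leq2^{t-2-\delta},
\]
Lemma~\ref{lem:one} proves the claim. The root is closed, which gives the stated output. The scales used lie between $2^{-\delta}$ and $1$, so all nonzero values have magnitude in $[2^{-t},2^t]$.

Forming a slot, or performing one recursive step of a layout, takes $O(s)$ time. There are $O(2^\delta J)=O(s)$ such steps. Once the chosen positions are recorded, a row or a column is written in $O(s)$ time.
\end{proof}

\subsection{Generalized matrix multiplication}
A column can carry data as well, since data can be fixed as constants in its formulas. This gives a first application, which includes the Hamming, dominance and $L_1$ distance products.

\begin{theorem}\label{thm:product}
For every body $g$ of two words there is a constant $a$ such that, if $\kappa^a\leq m\leq n^2$, the $n\times n$ matrix $C_{i,j}=\sum_{k=1}^ng(A_{i,k},B_{k,j})$ can be computed on an $(m,\ell)$-TCU with rounding in time
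\[
T(n)=\kappa^{O(1)}\left(\frac{n^3}{\sqrt m}+\frac{n^2}{m}\ell\right).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:slots} with $\lambda=2\kappa+2$ and $\delta=O(\log\kappa)$, so that $J\geq s/\kappa^{O(1)}$. Cut the range of $k$ into chunks of at most $J$ indices. For a given chunk, row $i$ stores the signal vectors of the words $A_{i,k}$. For each $j$ and each output bit of $g$, a column stores the formulas for that bit with $B_{k,j}$ as the second argument. Unused slots get the constant formula $0$. We make $\kappa\lceil n/J\rceil\lceil n/s\rceil=\kappa^{O(1)}n^2/m$ calls. Each takes time $O(ns+\ell)$, including writing the operands and adding the shifted results to $C$.
\end{proof}

\subsection{Batch evaluation of kernels}
Theorem~\ref{thm:product} needs every row to be paired with every column. We now treat unrelated inputs, for which no such structure is available.

A \emph{$(b,W,\delta)$-kernel}, with $W\geq b$, is a function of $b$ bits with at most $b$ integer outputs. Each output is given as a sum of formulas of depth at most $\delta$, and there are at most $W$ formulas in total. Our aim is a cost per input close to $b$.

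Lemma~\ref{lem:slots} does not give this directly. If a row contains $j$ copies of an input, each output covers $j$ of its formulas. We then write at least $jb$ entries and read $W/j$ outputs, for a cost of $\Omega(\sqrt{bW})$. We use only one copy, and we let each output take one formula from each of many inputs. The next lemma tells us which formula to take.

Fix an integer $h\geq2$. For a prime $p$, let $D=\lceil(p-1)/h\rceil$ and $I=\{0,\ldots,D-1\}^h\subseteq\F_p^h$. Note that $p^h\leq(2h)^h|I|$. A \emph{direction} is a one-dimensional subspace of $\F_p^h$, and there are at least $p^{h-1}$ directions. We write $[\rho]$ for the direction of a vector $\rho\neq0$.

\begin{lemma}\label{lem:lines}
Let $u_{k,\alpha}$ be integers indexed by the points $k\in I$ and the directions $\alpha$. Given the residues modulo $p$ of
\[
y_\rho=\sum_{k\in I,\ k\neq\rho}u_{k,[\rho-k]}\qquad(\rho\in\F_p^h),
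\]
the residues of the sums $\sum_\alpha u_{k,\alpha}$ for all $k\in I$ can be computed in time $O(p^h\log^2p)$.
\end{lemma}
\begin{proof}
We work in $\F_p$. Let $\Lambda_0,\ldots,\Lambda_{D-1}$ be the Lagrange polynomials for the nodes $0,\ldots,D-1$, and set $L_k(\rho)=\prod_{i=1}^h\Lambda_{k_i}(\rho_i)$. On $I$, the polynomial $L_k$ is $1$ at $k$ and $0$ elsewhere. Its degree is at most $h(D-1)\leq p-2$. Since $\sum_{\tau\in\F_p}\tau^j=0$ for $0\leq j\leq p-2$, the values of $L_k$ on any line sum to zero. Grouping the points $\rho\neq k'$ by their direction from $k'$, we get
\[
\sum_\rho L_k(\rho)\,y_\rho
=\sum_{k'\in I}\sum_\alpha u_{k',\alpha}\sum_{\rho\in(k'+\alpha)\setminus\{k'\}}L_k(\rho)
=-\sum_{k'\in I}L_k(k')\sum_\alpha u_{k',\alpha}
=-\sum_\alpha u_{k,\alpha}.
\]

To compute the left side for all $k$, we apply the $D\times p$ matrix $(\Lambda_j(x))_{j,x}$ along each of the $h$ axes. This makes at most $hp^{h-1}$ applications. The first $D$ columns of the matrix form the identity. For $x\geq D$ we have $\Lambda_j(x)=w_jZ(x)/(x-j)$, where $Z(x)=\prod_{j'<D}(x-j')$ and $w_j=1/Z'(j)$. The numbers $w_j$, $Z(x)$ and $1/x$ are obtained from a table of factorials in $O(p\log p)$ time. One application thus reduces to a Toeplitz product, that is, to a multiplication of polynomials of degree $O(p)$. This takes $O(p\log^2p)$ time~\cite{CantorK91}.
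\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $c_\eps>0$ such that the following holds. If $24^\delta W^{1+\eps}\leq c_\eps\sqrt m$, then any $(b,W,\delta)$-kernel can be evaluated on $K$ inputs on an $(m,\ell)$-TCU with rounding in time
\[
T(K)=\BO{(24^\delta+\log^2m)\,Kb+m+\ell}.
\]
The algorithm makes $O(1)$ calls to the unit.
\end{theorem}
\begin{proof}
Let $P=\lceil W/b\rceil$. Split the outputs into \emph{partial sums} of at most $P$ formulas each. There are at most $b+W/P\leq2b$ partial sums, and it suffices to compute them.

Let $h=\lceil1/\eps\rceil+1$ and $P_0=\lceil P^{1/(h-1)}\rceil$. By Bertrand's postulate there are $h$ distinct primes in $(P_0,2^hP_0]$. Their product exceeds $P$. By the Chinese remainder theorem, it is enough to compute the partial sums modulo each of these primes. Fix one of them, $p$, and let $q=|I|$. We have
\[
p^{h-1}\geq P,\qquad q\leq p^h=O(P^{1+\eps}).
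\]
In each partial sum, give the formulas distinct directions, and give the constant formula $0$ to the remaining directions. Let $F_{e,\alpha}$ be the formula of partial sum $e$ with direction $\alpha$.

Apply Lemma~\ref{lem:slots} with $\lambda=2b+2\leq4b$. Since $bq=O(W^{1+\eps})$, the hypothesis gives $J\geq q$ when $c_\eps$ is small enough. Divide the inputs into groups of $q$, padding the last group, and index each group as $(x^{(k)})_{k\in I}$. A row stores $d=\lfloor J/q\rfloor$ groups, with one input per slot.

We create one column for each of the $d$ places of a group in a row, each partial sum $e$ and each point $\rho\in\F_p^h$. In the slot of the input $x^{(k)}$ of that group, the column evaluates $F_{e,[\rho-k]}$ if $k\neq\rho$. In all other slots it evaluates $0$. The same columns serve all rows. By Lemma~\ref{lem:slots}, the unit returns, for every group and every $e$, all the numbers
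\[
y_\rho=\sum_{k\in I,\ k\neq\rho}F_{e,[\rho-k]}\bigl(x^{(k)}\bigr).
\]
Lemma~\ref{lem:lines}, with $u_{k,\alpha}=F_{e,\alpha}(x^{(k)})$, yields partial sum $e$ of every input in the group modulo $p$.

We now bound the time. The number of columns is at most
\[
2bd\,p^h\leq2b(2h)^hdq\leq2b(2h)^hJ=O(s).
\]
They form $O(1)$ right matrices, which are written in $O(m)$ time using a table of the directions $[\rho]$. A row stores $dq\geq J/2=\Omega(s/(24^\delta b))$ inputs. After padding to at least $s$ rows, the left matrix has $O(24^\delta Kb+m)$ entries. Writing it and making the calls takes time $O(24^\delta Kb+m+\ell)$. Decoding takes time
\[
\lceil K/q\rceil\cdot2b\cdot O(p^h\log^2p)=O\bigl((K+q)\,b\log^2m\bigr),
\]
and $qb\log^2m\leq s\log^2m=O(m)$. There are $h=O(1)$ primes, and combining the residues and the partial sums takes $O(Kb)$ time.
\end{proof}

We will use the theorem on words. A \emph{pattern} of size $(M,W)$ is a list of $W$ updates
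\[
y_i\gets y_i\oplus g(x_{j_1},\ldots,x_{j_c}),
\]
with arbitrary indices in $\{1,\ldots,M\}$. Here $g$ is a fixed body, and $\oplus$ is one of integer addition, minimum and maximum. A \emph{tile} is a list $x_1,\ldots,x_M$ of words. Applying the pattern to a tile means computing $y_1,\ldots,y_M$, starting from the neutral element of $\oplus$.

\begin{corollary}\label{cor:tiles}
For every $\eps>0$ and every body $g$ there is a constant $a$ such that the following holds. If $m\geq\kappa^a$ and $M,W\leq m^{1/2-\eps}$, then a pattern of size $(M,W)$ can be applied to $K$ tiles on an $(m,\ell)$-TCU with rounding in time
\[
T(K)=\BO{\kappa^{O(1)}KM+\kappa(m+\ell)}.
\]
\end{corollary}
\begin{proof}
For addition, use a kernel on the $M\kappa$ bits of the tile. For each $i$ and each bit of $g$, one output adds that bit over the updates to $y_i$. Shifts and additions then give $y_i$.

For maximum, append $M$ threshold words $\theta_i$ to each tile. Output $i$ of the kernel counts the updates to $y_i$ in which the value of $g$ is at least $\theta_i$. A binary search with $\kappa$ rounds, run on all tiles and all $i$ together, finds the maxima. Minimum is symmetric.

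In each case $\delta=O(\log\kappa)$, and the numbers of bits and of formulas are at most $W'=2\kappa m^{1/2-\eps}$. We may assume $\eps<1/2$. Then $24^\delta(W')^{1+\eps}\leq\kappa^{O(1)}m^{1/2-\eps/2}$, which is at most $c_\eps\sqrt m$ if $a$ is large enough. We use Theorem~\ref{thm:main} at most $\kappa$ times.
\end{proof}

A larger unit also handles nested sums and quantifiers. Recall that $\mathsf{ACC}^0$ consists of the functions with constant-depth, polynomial-size circuits of unbounded fan-in $\wedge$, $\vee$, $\neg$ and fixed-modulus counting gates.

\begin{corollary}\label{cor:acc}
For every family of maps $f:\{0,1\}^b\to\{0,1\}^b$ in $\mathsf{ACC}^0$ there is a constant $a$ such that the following holds for $m\geq2^{\log^ab}$. After preprocessing that depends only on the circuit, $f$ can be evaluated on $K$ inputs on an $(m,\ell)$-TCU with rounding in time $O(Kb\log^{O(1)}m+m+\ell)$.
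\end{corollary}
\begin{proof}
By the theorem of Beigel and Tarui~\cite{BeigelT94}, each output bit is determined by the number of true conjunctions in a list of $2^{\log^{O(1)}b}$ conjunctions, each of $\log^{O(1)}b$ literals. These counts form a kernel with $W=2^{\log^{O(1)}b}$ and $\delta=O(\log\log b)$. Apply Theorem~\ref{thm:main} and look up each count in a table.
\end{proof}

\subsection{Loop nests}
An \emph{affine reduction nest} of depth $k$ is a program
\[
\textbf{for all } i\in\{0,\ldots,n-1\}^k:\qquad
Y[\phi_0(i)]\gets Y[\phi_0(i)]\oplus g\bigl(X_1[\phi_1(i)],\ldots,X_c[\phi_c(i)]\bigr).
\]
The subscripts $\phi_j$ are fixed affine maps with integer coefficients, $g$ is a body, and $\oplus$ is integer addition, minimum or maximum. The arrays $X_j$ are not modified. The \emph{rank} of the nest is the largest rank of the linear part of any $\phi_j$, $0\leq j\leq c$. Loop indices can be passed to $g$ through arrays of rank one, so guards and triangular ranges are allowed.

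If the rank is $k$, the nest touches $n^k$ distinct entries, and the naive loop is already linear in its data. For every smaller rank we obtain a polynomial gain in $m$, by cutting the iteration space into cubes and treating the cubes as tiles.

\begin{theorem}\label{thm:loops}
Fix $\eps>0$ and an affine reduction nest of depth $k$ and rank $r$, with $1\leq r<k$. There is a constant $a$ such that, if $\kappa^a\leq m\leq n^r$, the nest can be executed on an $(m,\ell)$-TCU with rounding in time
\[
T(n)=\BO{\frac{n^k}{m^{(k-r)/(2k)-\eps}}+\kappa\ell}.
\]
\end{theorem}
\begin{proof}
We may assume $\eps<1/2$. Let $\beta=\lfloor m^{(1-\eps)/(2k)}\rfloor\leq n$. Cover the iteration space with $K=\lceil n/\beta\rceil^k$ disjoint cubes of side $\beta$. For cubes that cross the boundary, add $k$ arrays of rank one that flag the indices below $n$. Let the body return the neutral element when a flag is zero, and read missing array entries as zero.

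The value of $\phi_j$ is determined by at most $r$ of its coordinates, and each coordinate takes $O(\beta)$ values on a cube. A cube therefore reads and updates $M=O(\beta^r)$ entries, and it performs $W=\beta^k$ updates. Since the subscripts are affine, all cubes have the same pattern. For large $a$ we have $M\leq W\leq m^{1/2-\eps/2}$.

The RAM gathers the tiles, applies Corollary~\ref{cor:tiles}, and merges the results into $Y$ with $\oplus$. The time is
\[
\BO{\kappa^{O(1)}n^k/\beta^{k-r}+\kappa m+\kappa\ell}.
\]
The second term is absorbed by the first, because $m\leq n^r\leq n^k/\beta^{k-r}$. Finally, $\beta^{k-r}=\Omega(m^{(k-r)/(2k)-\eps/2})$, and the factor $\kappa^{O(1)}$ is at most $m^{\eps/2}$ for large $a$.
\end{proof}

The table lists some cases, with the latency omitted.
\begin{center}
\begin{tabular}{l|c|c|l}
Computation & $k$ & $r$ & Time\\\hline
pairwise interactions, $(\min,+)$ convolution & 2 & 1 & $n^2/m^{1/4-\eps}$\\
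three-body interactions & 3 & 1 & $n^3/m^{1/3-\eps}$\\
$(\min,+)$ product, any score on the triangles of a graph & 3 & 2 & $n^3/m^{1/6-\eps}$\\
any score on the tetrahedra of a 3-uniform hypergraph & 4 & 3 & $n^4/m^{1/8-\eps}$
\end{tabular}
\end{center}

\subsection{Edit distance}
The dynamic program for edit distance is not a reduction nest, since its cells depend on one another. The method of Masek and Paterson~\cite{MasekP80} speeds it up by tabulating blocks of logarithmic side. We use much larger blocks. The effect of a block has a short description, as shown by Tiskin~\cite{Tiskin08} and used by Hermelin et al.~\cite{HLLW13}, and the unit can compute these descriptions for all pairs of substrings. We include the proof of the form that we need.

\begin{theorem}\label{thm:edit}
For every fixed alphabet there is a constant $\gamma>0$ such that, if $m\leq n$, the edit distance of two strings of length $n$ can be computed on an $(m,\ell)$-TCU with rounding in time
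\[
T(n)=\BO{\frac{n^2}{2^{\gamma\sqrt{\log m}}}+\frac{n\log m}{\sqrt m}\,\ell}.
\]
\end{theorem}
\begin{proof}
We may assume that $m$ is large, since otherwise the standard algorithm meets the bound. Consider the planar alignment grid. Horizontal and vertical edges have weight $1$. A diagonal edge has weight $0$ for a match and $1$ otherwise. Let $E(v)$ be the edit distance of the prefixes that correspond to vertex $v$. Along any edge, in either direction, $E$ changes by at most the weight of the edge.

Cut the grid into $\beta\times\beta$ blocks, where $\beta=2^{\lfloor2\gamma\sqrt{\log m}\rfloor}$. The fewer than $\beta$ leftover rows and columns are filled in directly at the end, in $O(n\beta)$ time. In a block, let $p_0,\ldots,p_{2\beta}$ run along the left and top sides, and let $q_0,\ldots,q_{2\beta}$ run along the bottom and right sides. Both lists go from the lower left corner to the upper right corner. Let $d(i,j)$ be the undirected distance from $p_i$ to $q_j$ within the block. Then
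\begin{equation}\label{eq:block}
E(q_j)=\min_i\bigl(E(p_i)+d(i,j)\bigr).
\end{equation}
Indeed, no term is smaller than $E(q_j)$, by the bound on the change of $E$. Equality holds at the vertex where an optimal alignment enters the block.

For $i<i'$ and $j<j'$, planarity forces paths from $p_i$ to $q_{j'}$ and from $p_{i'}$ to $q_j$ to meet. Hence $d$ is a Monge matrix, and the integers
\[
\Delta(i,j)=d(i-1,j)+d(i,j-1)-d(i-1,j-1)-d(i,j)\qquad(1\leq i,j\leq2\beta)
\]
are nonnegative. Their sum telescopes to $d(0,2\beta)+d(2\beta,0)\leq4\beta$. The \emph{summary} of the block consists of row $0$ and column $0$ of $d$ and the list of nonzero entries of $\Delta$. It has $O(\beta\log\beta)$ bits, and it determines $d$ through
\[
d(i,j)=d(i,0)+d(0,j)-\sum_{i'\leq i,\ j'\leq j}\Delta(i',j').
\]
A range tree, built in $O(\beta\log\beta)$ time, returns any entry in $O(\log^2\beta)$ time. The column minima in~\eqref{eq:block} need only $O(\beta)$ entries of a Monge matrix~\cite{SMAWK87}. Given the summaries, we thus process all blocks in order in time $O((n^2/\beta)\log^2\beta)$.

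A summary depends only on two substrings of length $\beta$. It is obtained by $O(\log\beta)$ $(\min,+)$ squarings of the weight matrix of the block, followed by a compaction of the nonzero entries of $\Delta$. Each step has formulas of depth $O(\log\beta)$. So every bit of the summary has a formula of depth $\delta=O(\log^2\beta)$, and these formulas are constructed in time $2^{O(\delta)}$. For small enough $\gamma$ this time is $O(m)$, and Lemma~\ref{lem:slots} provides at least one slot with $\lambda=O(\beta)$.

We make one row for each substring of the first string. We make one column for each substring of the second string and each summary bit, with that substring fixed in the formula. There are $\lfloor n/\beta\rfloor\geq s$ rows and $O(n\log\beta)$ columns. The $O((n\log\beta)/s)$ calls take time $O(ns/\beta+\ell)$ each, including writing the right matrix. Apart from latency, the total time is $O((n^2/\beta)\log^2\beta)=O(n^2/\sqrt\beta)$.
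\end{proof}

\section{Relation with the external memory model}\label{sec:em}
The simulation in~\cite[Section~5]{CSV19} loads the operands of each call into an internal memory of $O(m)$ words. It does not depend on what the unit computes, so it remains valid with rounding. A TCU algorithm therefore gives an external memory algorithm whose number of word transfers is at most proportional to its time. We now prove a statement in the other direction, for algorithms that work by bringing operands together in memory. This is the usual setting of I/O bounds for loop nests and for subgraph enumeration~\cite{HongK81,Christ13,PaghS14}.

Fix a body $g$ of $c$ words. The \emph{maximum query} of $g$ takes one-word records $x_1,\ldots,x_n$ and asks for
\[
y_i=\max_{i_2,\ldots,i_c}g(x_i,x_{i_2},\ldots,x_{i_c})\qquad(1\leq i\leq n).
\]
A tuple is \emph{relevant} if $g$ is nonzero on it. For example, the records may be the weighted edges of a sparse graph, and $g$ may return a score when three edges form a triangle and zero otherwise. Records of a constant number of words are covered by enlarging $\kappa$.

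A \emph{schedule} with memory $M$ and cost $Q$ is a list of $Q$ loads, each of which copies a record into one of $M$ cells. We require that the records of every relevant tuple be in memory together at some time. The schedule is otherwise arbitrary, and it may depend on the data.

\begin{theorem}\label{thm:em}
For every $\eps>0$ and every body $g$ of $c$ words there is a constant $a$ such that the following holds for $m\geq\kappa^a$. Given the records and a schedule with memory $M\leq m^{1/(2c)-\eps}$ and cost $Q$, the maximum query of $g$ can be answered on an $(m,\ell)$-TCU with rounding in time
\[
T=\BO{\kappa^{O(1)}Q+n+\kappa(m+\ell)}.
\]
\end{theorem}
\begin{proof}
As in~\cite{HongK81}, cut the schedule into $K=\lceil Q/M\rceil$ segments of at most $M$ loads. The tile of a segment consists of the records in memory at its start and the records that it loads. We pad it to $2M$ records by repetition. All tiles are formed in $O(Q+M)$ time, and every relevant tuple lies in some tile.

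Apply to every tile the pattern that takes, for each of its records, the maximum of $g$ over all $c$-tuples of the tile that start with this record. The pattern has $(2M)^c\leq m^{1/2-\eps/2}$ updates for large $a$, so Corollary~\ref{cor:tiles} applies. Let $y_i$ be the largest value obtained for $x_i$, or $0$ if $x_i$ is never loaded. Every value obtained is attained by a tuple that starts with $x_i$, and every relevant tuple is considered. Hence $y_i$ is correct. The time bound follows from $KM\leq Q+M$, since $\kappa^{O(1)}M=O(m)$ for large $a$.
\end{proof}

The converse is partial in three respects. The memory that it simulates is a fixed power of $m$, while the simulation of~\cite{CSV19} uses $O(m)$ words. The schedule must be supplied, or generated by the RAM at its own cost. Finally, a general schedule may bring a tuple together more than once. This is harmless for maxima and minima, but sums require each tuple to be assigned to one tile, as in Theorem~\ref{thm:loops}.

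\section{Conclusion}
We have shown that deterministic rounding widens the class of computations that a tensor unit is known to accelerate. A kernel made of sufficiently few and shallow formulas can be run on a large batch at nearly the cost of moving its inputs and outputs, whatever the formulas are. Several questions remain.
\begin{itemize}
\item Can the memory $m^{1/(2c)-\eps}$ in Theorem~\ref{thm:em} be enlarged? In particular, can every triple loop on matrices gain the factor $\sqrt m$ of Theorem~\ref{thm:product}?
\item Does Corollary~\ref{cor:acc} hold with $m$ polynomial in $b$, or for all functions with polynomial-size formulas? Do edit distance and nonlinear stencils admit a speedup polynomial in $m$?
\item Is any comparable result possible with stochastic rounding, or when only a bound on the rounding error is known?
\item Can the constants be reduced enough for the method to pay off on existing hardware?
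\end{itemize}

\end{document}
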